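# On the Global Stability of Line-by-Line Negative Imaginary Control of Power Systems: A Two-Area Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batteries under negative imaginary (NI) control have been proposed as a way to convert a power grid one transmission line at a time, with a guarantee of local stability. We ask from which stage such a transition is *safe*: the grid is globally stable, and stays so whichever lines are converted next, with whichever admissible gains. We consider lossless swing networks with damping at every bus, unsaturated batteries, pre-fault line angles of at most $\gamma\le\pi/2$, and converted lines that connect all buses. Up to universal constants, safety is decided by one number $\rho$. It is the largest ratio, over two disjoint areas, of the unconverted capacity joining them to the effective stiffness of the converted network between them. A stage is safe if $\rho<1/C(\gamma)$, a threshold that ranges from about $1.15$ at $\gamma=0$ to about $0.24$ at $\gamma=\pi/2$. If $\rho>\rho_*\approx8.83$, then the stage itself, or a later one with small gains on the newly converted lines, has a second asymptotically stable equilibrium. Both thresholds are best possible. In contrast, sector-based tests can overestimate the required gain by a factor of order $\ln N$ on $N$ buses.

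## 1. Introduction

Grid-scale batteries and real-time angle measurements may allow existing transmission networks to carry more renewable power. Negative imaginary (NI) systems theory (Lanzon and Petersen, 2008) suits the design of the feedback, since the swing dynamics of a generator are NI from power to rotor angle.

Chen et al. (2023) use batteries to replace the sinusoidal characteristic of every line by a linear NI controller, so that the closed loop is linear. Chen et al. (2024) propose to make this change gradually. They convert one line, keep the others nonlinear, and prove local output consensus with a Lur'e–Postnikov-type function. This leaves open when the transition reaches global stability, and whether it keeps it afterwards.

Absolute stability theory gives partial answers. Dey et al. (2016) and Carrasco and Heath (2017) give sufficient conditions for NI systems under slope or sector bounds. Shi and Manchester (2026) allow general gradient nonlinearities, but take the absence of other equilibria as a hypothesis. In power engineering, the extended equal area criterion (Xue et al., 1989) assesses a grid through an approximate reduction to two groups of machines.

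In this paper, we show that two-area reductions decide the global safety of the transition, with a loss that is independent of the size and topology of the grid. We work with the lossless, unsaturated model of Chen et al. (2024), under Assumptions 1 and 2 below. We make three contributions: 1) a sufficient condition and a necessary condition for safety, both in terms of one two-area ratio; 2) a proof that neither threshold can be improved; 3) a proof that the eigenvalue which limits every sector-based test exceeds this ratio by a factor of $2\ln N+O(1)$ in the worst case.

The two-area ratio is a discrete isocapacitary constant. Maz'ya (2009) used such constants to characterize inequalities between $L^q$ difference seminorms and $L^p$ gradient norms for $q>p>1$. Schild (2018) and Miller et al. (2018) used related constants to estimate graph eigenvalues. Our level-set arguments follow Maz'ya's method.

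Section 2 gives the model and a stability result for a single stage. Section 3 proves the two-area criterion and its sharpness. Section 4 applies it to sector-based tests.

## 2. A Preliminary Stability Result

This section defines the stages of the transition and reduces the stability of one stage to a static problem.

### 2.1 Definitions for Partially Converted Grids

Consider a connected network with bus set $\mathcal V$, where $|\mathcal V|=N\ge2$, and line set $\mathcal L$. Line $l$ has incidence vector $q_l$ and maximum power transfer, or *capacity*, $b_l>0$. An *operating point* is a vector $\bar\delta$ of pre-fault angles, together with the injections that balance it. We write $\psi_l=q_l^\top\bar\delta$.

Let $\theta\in\mathbb R^N$ be the angle deviations, and let $u_l=q_l^\top\theta$. The swing equations are

$$M\ddot\theta+D\dot\theta=\sum_{l\in\mathcal L}q_l\,y_{cl},\tag{1}$$

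where $M$ and $D$ are positive diagonal matrices. An *unconverted* line has $y_{cl}=b_l\sigma(\psi_l,u_l)$, where

$$\sigma(\psi,u)=\sin\psi-\sin(\psi+u)=-2\cos(\psi+\tfrac u2)\sin\tfrac u2 .\tag{2}$$

Note that $\sigma(\psi,-u)=-\sigma(-\psi,u)$. On a *converted* line, batteries at the two ends replace this characteristic by the NI controller of Chen et al. (2024):

$$\tau_l\dot x_{cl}=-x_{cl}+K_{1l}u_l,\qquad y_{cl}=x_{cl}-K_{2l}u_l .\tag{3}$$

The parameters are *admissible* if $\tau_l>0$ and $K_{2l}>K_{1l}>0$. We call $k_l=K_{2l}-K_{1l}$ the *gain* of the line.

A *stage* is a set $\mathcal S$ of converted lines with admissible parameters. We write $\mathcal U=\mathcal L\setminus\mathcal S$. A *continuation* of a stage keeps its controllers and converts any subset of $\mathcal U$, possibly empty, with any admissible parameters.

**Definition 1.** A stage achieves *global output consensus* if $\theta_i(t)-\theta_j(t)\to0$ for all $i,j$ and all initial states. It is *safe* if every continuation achieves global output consensus.

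**Assumption 1.** There is $\gamma\in[0,\pi/2]$ such that $|\psi_l|\le\gamma$ for all lines.

**Assumption 2.** The graph $(\mathcal V,\mathcal S)$ is connected.

Assumption 2 is necessary for global output consensus. If it fails, shifting one component of $(\mathcal V,\mathcal S)$ by $2\pi$ gives another equilibrium.

### 2.2 Stability of a Single Stage

We identify vectors $\theta$ that differ by a constant, and define

$$E(\theta)=\sum_{l\in\mathcal S}k_lu_l^2,\qquad \Pi(\theta)=\tfrac12E(\theta)-\sum_{l\in\mathcal U}b_l\int_0^{u_l}\sigma(\psi_l,s)\,ds .$$

Under Assumption 2, $E$ is positive definite and $\Pi$ is radially unbounded. At a critical point of $\Pi$, the identity $\theta^\top\nabla\Pi=0$ reads

$$E(\theta)=\sum_{l\in\mathcal U}b_lu_l\,\sigma(\psi_l,u_l).\tag{4}$$

In particular, a nonzero critical point cannot have every $u_l\in2\pi\mathbb Z$. It is therefore physically different from the operating point.

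**Lemma 1.** Under Assumption 2, the critical points of $\Pi$ are isolated.

*Proof.* We use a case of Theorem 3 of Ax (1971): if $f_1,\dots,f_r\in t\,\mathbb C[[t]]$, with $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

Fix $\theta_N=0$. If a critical point is not isolated, the curve selection lemma gives a nonconstant analytic arc $\theta(t)$ of critical points. Let $f_1,\dots,f_r$ be a basis of the rational span of the functions $\mathrm i(\theta_j(t)-\theta_j(0))$. Each $e^{\mathrm i\theta_j(t)}$ is algebraic over $\mathbb C(e^{f_1},\dots,e^{f_r})$. Since $E$ is positive definite, $\nabla\Pi=0$ expresses each $\theta_j(t)$ as a trigonometric polynomial in $\theta(t)$. Hence the $f_j$ are algebraic over the same field. The transcendence degree is then at most $r$, a contradiction. $\square$

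The next result is a standard consequence of the Lyapunov function of Chen et al. (2024).

**Theorem 1.** Consider a stage satisfying Assumption 2. It achieves global output consensus if and only if $0$ is the only critical point of $\Pi$. In that case, the operating point is globally asymptotically stable. Moreover, every local minimizer of $\Pi$ gives an asymptotically stable equilibrium.

*Proof.* Put $e_l=x_{cl}-K_{1l}u_l$ and

$$W=\tfrac12\dot\theta^\top M\dot\theta+\sum_{l\in\mathcal S}\frac{e_l^2}{2K_{1l}}+\Pi(\theta).$$

On converted lines, $y_{cl}=e_l-k_lu_l$ and $\dot e_l=-e_l/\tau_l-K_{1l}\dot u_l$. Therefore

$$\dot W=-\dot\theta^\top D\dot\theta-\sum_{l\in\mathcal S}\frac{e_l^2}{\tau_lK_{1l}} .$$

The largest invariant subset of $\{\dot W=0\}$ is the set of equilibria, given by $\dot\theta=0$, $e=0$ and $\nabla\Pi=0$. Since $W$ is radially unbounded, LaSalle's principle gives the first two claims. By Lemma 1, a local minimizer is an isolated critical point, and hence a strict local minimizer. Applying LaSalle's principle near it gives the last claim. $\square$

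Throughout, $y_1\approx4.4934$ is the root of $\tan y=y$ in $(\pi,3\pi/2)$, and

$$c=\max_{y\ne0}\frac{-\sin y}{y}=\frac{-\sin y_1}{y_1}=-\cos y_1\approx0.2172 .$$

**Example 1.** Converting a further line can destroy global stability. Let all $\psi_l=0$. Let the path $1,2,3,4$ be converted with gains $2,2,1$, and let the unconverted lines $(1,3)$ and $(1,4)$ have capacities $1$ and $5/2$. With $u=\theta_1-\theta_3$ and $v=\theta_3-\theta_4$, critical points satisfy

$$u+\sin u=v=-\tfrac52\sin(u+v).$$

Thus $u$ and $v$ have the same sign and $|u|<\pi/2$, so $|u|\le0.62|v|$. Then $|v|\le\frac52c\,|u+v|\le0.9|v|$, which forces $u=v=0$. The stage is globally stable.

Now convert $(1,3)$ with gain $0.1$. After minimizing over the two inner buses, the derivative of $\Pi$ in $y=u+v$ is $\frac{11}{21}y+\frac52\sin y$. This is negative at $3\pi/2$ and positive at $2\pi$, so a second stable equilibrium appears. The effect resembles Braess's paradox in oscillator networks (Witthaut and Timme, 2012).

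## 3. Global Output Consensus Along the Transition

This section introduces the two-area ratio and its two thresholds, and then proves the main results.

### 3.1 Settings for the Two-Area Criterion

**Two-Area Ratio.** Let $A,B\subset\mathcal V$ be disjoint and nonempty. They need not cover $\mathcal V$. Let $b(A,B)$ be the total capacity of the unconverted lines with one end in each set. The effective stiffness of the converted network between them is

$$k(A,B)=\min\{E(\varphi):\ \varphi=1\text{ on }A,\ \varphi=0\text{ on }B\}.$$

**Definition 2.** The *two-area ratio* of a stage satisfying Assumption 2 is

$$\rho=\max_{A,B}\frac{b(A,B)}{k(A,B)} .$$

Converting a line cannot increase $b$ or decrease $k$. Hence $\rho$ is nonincreasing along the transition.

**Lemma 2.** Suppose $\mathcal S$ is a spanning path, with the buses numbered along it. Let $R_{ij}$ be the sum of $1/k_l$ over the path from $i$ to $j$. Then

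$$\rho=\max_{i<j}\ b(\{1,\dots,i\},\{j,\dots,N\})\,R_{ij}.$$

*Proof.* Each term on the right is a ratio from Definition 2. Conversely, given $A$ and $B$, consider the pairs $i<j$ that are consecutive in $A\cup B$ and lie in different sets. Then $k(A,B)=\sum1/R_{ij}$ over these pairs, and every line from $A$ to $B$ spans at least one of them. $\square$

**Lower Threshold.** Write $s_+=\max(s,0)$. For $y\ge0$, put

$$h_\gamma(y)=y\max_{|\psi|\le\gamma}\sigma(\psi,y)_+ .$$

Call a finite family of positive pairs $(\nu_j,y_j)$ *feasible* if

$$r\sum_j\nu_j(y_j-r)_+\le1\quad\text{for all }r>0 .\tag{5}$$

Define $C(\gamma)$ as the supremum of $\sum_j\nu_jh_\gamma(y_j)$ over feasible families. It is nondecreasing in $\gamma$.

**Lemma 3.** We have $C(0)=4c\approx0.869$ and

$$C(\pi/2)=2\int_0^a\frac{1-\cos y}{y^2}\,dy+\frac{2(1-\cos2a)}{a}\approx4.105,$$

where $a\approx1.3578$ solves $\cos a-\cos2a=2a\sin2a$.

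*Proof.* By (5), for any positive measure $\mu$,

$$h_\gamma(y)\le\int(y-r)_+\,d\mu(r)\ \text{ for all }y\ge0\quad\Longrightarrow\quad C(\gamma)\le\int\frac{d\mu(r)}r .\tag{6}$$

(1) The case $\gamma=0$. The single pair $(4/y_1^2,y_1)$ is feasible and gives the value $4c$. For the upper bound, let $\mu$ be a mass $2cy_1$ at $y_1/2$. Since $h_0=0$ on $[0,\pi]$, it suffices to show that

$$F(y)=cy_1(2-y_1/y)+\sin y\ge0\quad\text{for }y\ge\pi .$$

For $y\ge3\pi/2$, the first term exceeds $1$. On $[\pi,3\pi/2]$, $F''$ is increasing, so $F$ is first concave and then convex. We have $F(y_1)=F'(y_1)=0<F''(y_1)$, so $F\ge0$ on the convex part. Since $F(\pi)>0$, the same holds on the concave part.

(2) The case $\gamma=\pi/2$. Write $h=h_{\pi/2}$. By (2), $h(y)=y(1-\cos y)$ on $[0,\pi]$, and $h(y)\le2y$ everywhere. On $[0,\pi]$, $h$ is first convex and then concave. Its inflection point is near $2.29$ and lies in $(a,2a)$.

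The equation for $a$ says that the tangent to $h$ at $2a$ passes through $(a,h(a))$. This tangent therefore lies above $h$ on $[a,\pi]$. Its slope $h'(2a)\approx3.03$ exceeds $2$ and $h(\pi)=2\pi$, so it also lies above $h$ on $[\pi,\infty)$. Hence (6) applies to the measure with density $h''$ on $(0,a)$ and mass $h'(2a)-h'(a)\ge0$ at $a$. Integrating by parts twice gives

$$C(\pi/2)\le2\int_0^a\frac{h(y)}{y^3}\,dy+\frac{h(2a)}{a^2},$$

which is the stated value.

Conversely, this value equals $\int h\,d\nu$, where $\nu$ has density $2/y^3$ on $(0,a)$ and mass $1/a^2$ at $2a$. The quantity $r\int(y-r)_+d\nu$ equals $1$ for $r\le a$, and equals $r(2a-r)_+/a^2\le1$ for $r\ge a$. Discarding a small neighborhood of $0$ and rounding $y$ down to a fine mesh gives feasible families that approach this value. $\square$

**Upper Threshold.** Define

$$\rho_*=\min_{\pi<y\le2\pi}\frac{y^2}{2(1+\cos y)}\approx8.831,$$

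where the minimum is attained at $y_0\approx5.597$. For $y\ge0$, put $\Phi(\psi,y)=\int_0^y\sigma(\psi,s)_+\,ds$.

**Lemma 4.**

(a) For $|\psi|\le\pi/2$, we have $\Phi(\psi,y_0)+\Phi(-\psi,y_0)\ge y_0^2/\rho_*$.

(b) For $y\ge0$, we have $2\Phi(0,y)\le y^2/\rho_*$.

*Proof.* By (2), for $0<s<2\pi$ we have $\sigma(\psi,s)>0$ exactly when $s>\pi-2\psi$. Hence, for $\pi-2\psi\le y\le2\pi$,

$$\Phi(\psi,y)=(y-\pi+2\psi)\sin\psi+\cos(\psi+y)+\cos\psi .\tag{7}$$

(a) Assume $\psi\ge0$, and recall that $y_0^2/\rho_*=2(1+\cos y_0)\le4$. If $\psi\le\pi/3$, then (7) applies to both terms. Their sum is $4\psi\sin\psi+2(1+\cos y_0)\cos\psi$, and the claim follows from $\psi\sin\psi\ge1-\cos\psi$. If $\psi\ge\pi/3$, then $\psi+y_0\in(2\pi,7\pi/3)$, and (7) gives $\Phi(\psi,y_0)\ge\frac{\sqrt3}2(y_0-\frac\pi3)+\frac12>4$.

(b) The function $\Phi(0,\cdot)$ vanishes on $[0,\pi]$, equals $1+\cos y$ on $[\pi,2\pi]$, and is constant on $[2\pi,3\pi]$. This proves the claim up to $3\pi$. Beyond that, $2\Phi(0,y)\le2+2y/\pi\le8y^2/(9\pi^2)<y^2/\rho_*$. $\square$

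### 3.2 Main Results

**Sufficiency.** The ratio $\rho$ does not bound $\sum_{\mathcal U}b_lu_l^2/E(\theta)$ by a universal constant, as Section 4 shows. It does bound a truncated sum, and this is enough for a sinusoidal characteristic.

**Lemma 5.** Under Assumption 2, for all $\theta$ and all $r>0$,

$$r\sum_{l\in\mathcal U}b_l(|u_l|-r)_+\le\rho\,E(\theta).$$

*Proof.* For $s\in\mathbb R$, let $A_s=\{i:\theta_i\ge s+r\}$ and $B_s=\{i:\theta_i\le s\}$. Let $\varphi_s$ be $(\theta-s)/r$ with its entries clipped to $[0,1]$. Then

$$b(A_s,B_s)\le\rho\,E(\varphi_s),$$

where the left side is zero if either set is empty. The integral of the left side over $s$ is $\sum_{\mathcal U}b_l(|u_l|-r)_+$. For each line, $|q_l^\top\varphi_s|\le|u_l|/r$ and $\int|q_l^\top\varphi_s|\,ds=|u_l|$. Hence $\int E(\varphi_s)\,ds\le E(\theta)/r$. $\square$

**Theorem 2.** Consider a stage satisfying Assumptions 1 and 2. Suppose $\rho<1/C(\gamma)$. Then the stage is safe, and the operating point is globally asymptotically stable in every continuation.

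*Proof.* Every continuation satisfies the same hypotheses, so it suffices to treat the stage itself. Suppose $\theta\ne0$ is a critical point of $\Pi$. By (4), $\mathcal U$ is nonempty, so $\rho>0$. By Lemma 5, the pairs $\big(b_l/(\rho E(\theta)),\,|u_l|\big)$ with $l\in\mathcal U$ and $u_l\neq0$ form a feasible family. Thus (4) gives

$$E(\theta)\le\sum_{l\in\mathcal U}b_lh_\gamma(|u_l|)\le C(\gamma)\,\rho\,E(\theta)<E(\theta),$$

a contradiction. The result follows from Theorem 1. $\square$

**Necessity.** For the converse, we must find a harmful set of lines to convert. We select it by minimizing an auxiliary potential, in which each line switches between its converted and unconverted characteristics.

**Theorem 3.** Consider a stage satisfying Assumptions 1 and 2. Suppose $\rho>\rho_*$. Then, for every sufficiently small $\kappa>0$, converting some subset of $\mathcal U$, possibly empty, with gain $\kappa$ gives a grid with an asymptotically stable equilibrium $\theta^*\ne0$. In particular, the stage is not safe.

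*Proof.* For $l\in\mathcal U$, define the continuous function

$$f_l(u)=\begin{cases}\max\{b_l\sigma(\psi_l,u),\,-\kappa u\},&u\ge0,\\ \min\{b_l\sigma(\psi_l,u),\,-\kappa u\},&u\le0,\end{cases}$$

and put

$$\Pi_\kappa(\theta)=\tfrac12E(\theta)-\sum_{l\in\mathcal U}\int_0^{u_l}f_l(s)\,ds .$$

Each integral is at most $2b_l|u_l|$, so $\Pi_\kappa$ has a global minimizer $\theta^*$.

First, we show that $\theta^*\neq0$. For $y\ge0$,

$$\int_0^{\pm y}f_l(s)\,ds\ge b_l\Phi(\pm\psi_l,y)-\tfrac12\kappa y^2 .$$

Let $A,B$ attain $\rho$, and let $\varphi$ attain $k(A,B)$. Apply Lemma 4(a) to the lines joining $A$ to $B$, and use $\Phi\ge0$ for the others. This gives

$$\Pi_\kappa(y_0\varphi)+\Pi_\kappa(-y_0\varphi)\le y_0^2\Big(k(A,B)-\frac{b(A,B)}{\rho_*}+\kappa\sum_{l\in\mathcal U}(q_l^\top\varphi)^2\Big).$$

The right side is negative for small $\kappa$. Since $\Pi_\kappa(0)=0$, we obtain $\theta^*\ne0$.

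Second, we choose the continuation. Let $u_l^*=q_l^\top\theta^*$. The two functions $b_l\sigma(\psi_l,u)$ and $-\kappa u$ are analytic and distinct. So if $u_l^*\ne0$, one of them coincides with $f_l$ on a short interval that starts at $u_l^*$ and extends towards $0$. Call this function $g_l$. If $u_l^*=0$, put $g_l=b_l\sigma(\psi_l,\cdot)$. Convert exactly those lines for which $g_l(u)=-\kappa u$, and let $\widetilde\Pi$ be the potential of this continuation.

Third, we compare the two potentials. We have $f_l\ge g_l$ for $u\ge0$ and $f_l\le g_l$ for $u\le0$. By the choice of $g_l$, it follows that $(u-u_l^*)(f_l(u)-g_l(u))\ge0$ near $u_l^*$. Hence, for $\theta$ near $\theta^*$,

$$\widetilde\Pi(\theta)-\widetilde\Pi(\theta^*)=\Pi_\kappa(\theta)-\Pi_\kappa(\theta^*)+\sum_{l\in\mathcal U}\int_{u_l^*}^{u_l}(f_l-g_l)\,ds\ge0 .$$

Thus $\theta^*$ is a local minimizer of $\widetilde\Pi$, and Theorem 1 applies. $\square$

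**Remark 1.** Multiplying all gains of a stage by $t$ divides $\rho$ by $t$. The stage is therefore safe for $t>C(\gamma)\rho$ and unsafe for $t<\rho/\rho_*$. These bounds differ by a factor below $7.7$ when $\gamma=0$, and below $37$ in all cases. They do not depend on the inertias, the dampings or the controller time constants.

### 3.3 Sharpness of the Thresholds

The next two theorems show that the interval between the thresholds cannot be narrowed by any criterion that uses only $\rho$ and $\gamma$.

**Theorem 4.** Let $\gamma\in[0,\pi/2]$ and $\rho_0>1/C(\gamma)$. There is a stage satisfying Assumptions 1 and 2, with $\rho<\rho_0$, that does not achieve global output consensus. Its converted lines form a path and its unconverted lines form a matching.

*Proof.* Write $h=h_\gamma$ and $C=C(\gamma)$. Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2/((1-\varepsilon)^2C)<\rho_0$. Choose a feasible family with all $h(y_j)>0$ and

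$$C_1:=\sum_j\nu_jh(y_j)>(1-\varepsilon)C .$$

Rounding down to a fine mesh $\eta$, we may assume that $y_j=n_j\eta$ with integers $n_j\ge2$, and that $\eta\sum_j\nu_jy_j\le\varepsilon$. Choose $\psi_j\in[-\gamma,\gamma]$ with $y_j\sigma(\psi_j,y_j)=h(y_j)$.

(1) Weights. For integers $|m|\le T$, give the cell $[m\eta,(m+1)\eta]$ the weight $w_m=e^{\alpha m^2}$. A *block* $I$ is a union of consecutive cells, and $w(I)$ is its total weight. For a block $G$ of $g$ cells, put

$$F_j(G)=\sum_I\frac{w(G)}{w(I)},$$

where $I$ runs over the blocks of $n_j$ cells that contain $G$. We claim that for small $\alpha>0$, and then large $T$,

$$F_j(G)\le(1+\varepsilon)\frac{g(n_j-g+1)_+}{n_j},\qquad\text{and}\qquad F_j(G)\ge1-\varepsilon\ \text{ if }g=1 .\tag{8}$$

If $g>n_j$, the sum is empty, so let $g\le n_j$. For geometric weights $z^m$ on all of $\mathbb Z$, the sum would equal

$$\frac{(1+\dots+z^{g-1})(1+\dots+z^{n_j-g})}{1+\dots+z^{n_j-1}} .$$

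This is $1$ when $g=1$. The $n_j$ coefficients of the numerator are symmetric, are nonincreasing away from the middle, and add up to $g(n_j-g+1)$. The numbers $z^i+z^{n_j-1-i}$ are nondecreasing away from the middle. Chebyshev's sum inequality therefore bounds the quotient by $g(n_j-g+1)/n_j$.

For the actual weights, let $m$ index the first cell of $G$, and put $n=\max_jn_j$. Only cells $m+i$ with $|i|<n$ occur, and $w_{m+i}=w_mz^ie^{\alpha i^2}$ with $z=e^{2\alpha m}$. Choose $\alpha$ with $e^{\alpha n^2}\le1+\varepsilon$. Then each term of $F_j(G)$ is within a factor $1+\varepsilon$ of its geometric counterpart. This proves the upper bound in (8), and also the lower bound when $|m|\le T-n$.

If $g=1$ and $|m|>T-n$, the block whose outermost cell is $G$ contributes at least $1/(1+ne^{-\alpha(2|m|-1)})$. This exceeds $1-\varepsilon$ for large $T$, which proves (8).

(2) Intervals. For each $j$ and each block $I$ of $n_j$ cells, take a copy of $I$. Give it the angle $\psi_j$, the capacity $\nu_jy_j/w(I)$ and the *flow* $\nu_jh(y_j)/w(I)$. Let $J(t)$ be the total flow of the intervals containing $t$. By (8), $J\ge(1-\varepsilon)C_1/w_m$ on cell $m$.

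For a nonempty collection $\mathcal F$ of these intervals, let $Z(\mathcal F)$ be its total capacity multiplied by $\int_{\cap\mathcal F}dt/J(t)$. If $Z(\mathcal F)>0$, then $\cap\mathcal F$ is a block $G$ of some number $g$ of cells, and

$$\begin{aligned}Z(\mathcal F)&\le\frac{\eta\sum_j\nu_jy_jF_j(G)}{(1-\varepsilon)C_1}\le\frac{1+\varepsilon}{(1-\varepsilon)C_1}\;g\eta\sum_j\nu_j\big(y_j-(g-1)\eta\big)_+\\&\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)C_1}<\rho_0 .\end{aligned}$$

The third inequality uses (5) with $r=(g-1)\eta$, together with $\eta\sum_j\nu_jy_j\le\varepsilon$.

Now translate the intervals slightly, keeping their lengths, capacities and flows, so that all endpoints are distinct. Since $n_j\ge2$, neighboring intervals still overlap. Their union therefore remains an interval, on which $J$ is at least the smallest flow. By bounded convergence, $Z(\mathcal F)<\rho_0$ still holds for all $\mathcal F$ if the translations are small enough.

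(3) The grid. Place a bus at each endpoint. Join consecutive endpoints $t<t'$ by a converted line of gain $J/(t'-t)$, where $J$ is evaluated between them. Make each interval an unconverted line with its assigned capacity, whose initial bus is its right endpoint. Give this bus the pre-fault angle $\psi_j/2$, and give the left endpoint the angle $-\psi_j/2$. Assumptions 1 and 2 hold, and Lemma 2 gives $\rho\le\max_{\mathcal F}Z(\mathcal F)<\rho_0$.

Finally, let $\theta_i$ be the position of bus $i$. An unconverted line of length $y_j$ then has $u_l=y_j$, and $b_l\sigma(\psi_l,u_l)$ equals its flow. For any $t$ between two buses, the derivative of $\Pi$ along the indicator of the buses to the right of $t$ is $J(t)-J(t)=0$. These indicators span $\mathbb R^N$ modulo constants, so $\theta$ is a nonzero critical point. $\square$

The second construction is a discrete form of the area condition for bistable boundary value problems (Dancer and Schmitt, 1987).

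**Theorem 5.** For every $\rho_0\in(0,\rho_*)$, there is a safe stage with all $\psi_l=0$ and $\rho>\rho_0$.

*Proof.* Choose $\beta<\rho_*$ and an integer $T\ge2$ with $\beta(T-1)/(T+1)>\rho_0$. For a large integer $m$, put $n=Tm$ and take buses $0,\dots,n$. Convert the path $0,1,\dots,n$ with gain $m^2$ on each line. Join each bus $i\ge1$ to bus $0$ by a converted line of gain $1$ and by an unconverted line of capacity $\beta$. (Parallel lines can be avoided by splitting converted lines into two lines of twice the gain. This affects neither $\rho$ nor the critical points.)

Take $A=\{m,\dots,n\}$, $B=\{0\}$ and $\varphi_i=\min(i/m,1)$. Then $E(\varphi)\le m+n$, so $\rho\ge\beta(n-m)/(n+m)>\rho_0$.

Let $\theta$ be a critical point for any continuation, with $\theta_0=0$. Put $d_i=\theta_{i+1}-\theta_i$ for $i<n$, and $d_n=0$. Then

$$m^2(d_i-d_{i-1})=\theta_i+p_i,\qquad1\le i\le n,$$

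where $p_i$ is either $\beta\sin\theta_i$ or a positive multiple of $\theta_i$. If $\theta_1=0$, induction gives $\theta=0$. Otherwise we may assume $\theta_1>0$, since the equations are odd.

Let $j\ge1$ be the first index with $d_j\le0$, and reset $d_j$ to $0$. With $g(y)=y-\beta(-\sin y)_+$, we obtain

$$m^2(d_i-d_{i-1})\ge g(\theta_i)\ge-\beta,\qquad1\le i\le j .$$

Summing backwards from $j$ gives $0<d_i\le\beta T/m$ for $i<j$. Also $g(\theta_j)<0$, so $\theta_j>\pi$. Multiplying by $d_{i-1}$ and summing gives

$$\sum_{i=1}^jg(\theta_i)\,d_{i-1}\le\frac{m^2}2\sum_{i=1}^j(d_i^2-d_{i-1}^2)<0 .$$

The left side is a Riemann sum for $\int_0^{\theta_j}g$, and $g$ has Lipschitz constant $1+\beta$. By Lemma 4(b), the sum is at least

$$\tfrac12(1-\beta/\rho_*)\,\theta_j^2-(1+\beta)\frac{\beta T}m\,\theta_j .$$

Since $\theta_j>\pi$, this is positive once $m$ exceeds a bound depending only on $\beta$ and $T$. For such $m$, no continuation has a nonzero critical point, and Theorem 1 shows that the stage is safe. $\square$

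## 4. Application to Sector-Based Stability Tests

This section compares the two-area criterion with classical absolute stability tests. The link is the generalized eigenvalue

$$\lambda=\max_{\theta\ne0}\frac{\sum_{l\in\mathcal U}b_lu_l^2}{E(\theta)} .$$

### 4.1 Comparison with the Eigenvalue

Comparing $\lambda$ with $\rho$ corresponds to the borderline case $q=p=2$ in Maz'ya (2009), where the isocapacitary characterization fails. The next theorem measures this failure on $N$ buses. Its example is a discrete version of the continuum kernel $|s-t|^{-3}$. Its upper bound differentiates a sharp inequality at an endpoint, an idea used by Beckner (1995).

**Theorem 6.** Under Assumption 2,

$$\rho\le\lambda\le(2\ln N+3)\,\rho .$$

For each $N\ge3$, there is a stage with $\rho\le1$ and $\lambda\ge2\ln N-O(1)$.

*Proof.* Testing $\lambda$ with the minimizer in $k(A,B)$ gives $\rho\le\lambda$.

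(1) Reduction to one dimension. Let a nonconstant $\theta$ take the values $t_0<\dots<t_n$, where $n<N$. Call $[t_{m-1},t_m]$ gap $m$, and let $d_m$ be its length. Let $J_m>0$ be the sum of $k_l|u_l|$ over the converted lines that span gap $m$. Put $r_m=d_m/J_m$ and $v_m=d_m/\sqrt{r_m}$. Then

$$E(\theta)=\sum_mJ_md_m=\sum_mv_m^2 .$$

For $m\le m'$, put $R=R_{mm'}=R_{m'm}=r_m+\dots+r_{m'}$. Let $A=\{i:\theta_i\ge t_{m'}\}$ and $B=\{i:\theta_i\le t_{m-1}\}$. Let $\varphi$ be the function of $\theta$ that vanishes on $B$, rises by $r_s/R$ across each gap $s\in[m,m']$, and equals $1$ on $A$. The Cauchy–Schwarz inequality on each converted line gives

$$E(\varphi)\le\sum_{s=m}^{m'}\frac{J_s}{d_s}\Big(\frac{r_s}R\Big)^2=\frac1R .$$

So the unconverted lines spanning both gaps have total capacity at most $\rho/R_{mm'}$. Expanding each $u_l^2$ over the gaps yields

$$\sum_{l\in\mathcal U}b_lu_l^2\le\rho\,(E(\theta)+X),\qquad X=\sum_{m\ne m'}\frac{d_md_{m'}}{R_{mm'}} .\tag{9}$$

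(2) The bound on $X$. For $0<\varepsilon<1$ and $p=2/(1+\varepsilon)$, the sharp Hardy–Littlewood–Sobolev inequality on $\mathbb R$ (Lieb, 1983) states that

$$\iint\frac{f(s)f(t)}{|s-t|^{1-\varepsilon}}\,ds\,dt\le\Lambda_\varepsilon\|f\|_p^2,\qquad\Lambda_\varepsilon=\pi^{\frac12-\varepsilon}\,\frac{\Gamma(\varepsilon/2)}{\Gamma((1+\varepsilon)/2)} .$$

Here $\Lambda_\varepsilon=2/\varepsilon+2\ln(2/\pi)+O(\varepsilon)$ as $\varepsilon\to0$.

Take consecutive intervals of lengths $r_1,\dots,r_n$. Let $f=v_mr_m^{-1/p}$ on the $m$th interval, and $f=0$ elsewhere. Hölder's inequality gives $\|f\|_p^2\le n^\varepsilon E(\theta)$. The diagonal blocks of the double integral add up to $2E(\theta)/(\varepsilon(1+\varepsilon))$. An off-diagonal block is at least

$$v_mv_{m'}(r_mr_{m'})^{(1-\varepsilon)/2}R_{mm'}^{\,\varepsilon-1},$$

which tends to $d_md_{m'}/R_{mm'}$. Therefore

$$\frac X{E(\theta)}\le\lim_{\varepsilon\to0}\Big(\Lambda_\varepsilon n^\varepsilon-\frac2{\varepsilon(1+\varepsilon)}\Big)=2\ln n+2\ln\frac2\pi+2 .$$

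Together with (9), this proves the upper bound.

(3) The example. Convert the path $1,\dots,N$ with unit gains. Join each pair of buses at distance $s\ge2$ by an unconverted line of capacity $\beta_s=2/(s(s+1)(s+2))$. The lines spanning $g$ consecutive path edges have total capacity at most $\sum_{s\ge g}(s-g+1)\beta_s=1/g$. Hence $\rho\le1$ by Lemma 2. Since $s^2\beta_s=2/s+O(s^{-2})$, the vector $\theta_i=i$ gives

$$\lambda\ge\frac1{N-1}\sum_{s=2}^{N-1}(N-s)\,s^2\beta_s=2\ln N-O(1).\qquad\square$$

### 4.2 Consequences for Gain Design

By a *sector-based test* we mean a criterion that uses only sector or slope bounds on the functions $\sigma(\psi_l,\cdot)$, $l\in\mathcal U$. Such a test certifies global output consensus for all static characteristics that obey the same bounds. The circle, Popov and Zames–Falb criteria are of this kind.

**Theorem 7.** Suppose Assumptions 1 and 2 hold.

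(a) A stage with $\lambda<1/C(\gamma)$ is safe, and every safe stage has $\lambda\le\rho_*(2\ln N+3)$.

(b) For each $N\ge3$, there is a stage on $N$ buses that is safe at every operating point satisfying Assumption 1, but whose gains must be multiplied by at least $0.1\ln N-O(1)$ before any sector-based test can certify it.

*Proof.* Part (a) follows from Theorems 2, 3 and 6.

For (b), the ratio $\sigma(\psi,u)/u$ vanishes at $u=2\pi$, and it is at least $c$ at one of the points $\pm(y_1-|\psi|)$. So every global sector or slope bound on $\sigma(\psi,\cdot)$ also admits the linear characteristic $cu$. With this characteristic on all unconverted lines,

$$2\Pi=E-c\sum_{l\in\mathcal U}b_lu_l^2 .$$

If $c\lambda=1$, there is a nonzero equilibrium. If $c\lambda>1$, some initial state has $W<0$, and then $\Pi\le W\le W(0)<0$ excludes consensus. Thus a sector-based test can succeed only if $c\lambda<1$.

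Now multiply the capacities in the example of Theorem 6 by $0.24$. Then $\rho<1/C(\pi/2)$, so the stage is safe by Theorem 2. On the other hand, $c\lambda\ge0.48c\ln N-O(1)$, and $0.48c>0.1$. $\square$

**Remark 2.** The advantage in Theorem 7(b) is asymptotic. On a particular grid, a sector-based test may certify a smaller gain than Theorem 2. Also, $\lambda$ is an eigenvalue and is easy to compute, whereas $\rho$ is a maximum over pairs of areas. Each pair gives a lower bound on $\rho$, and $\lambda$ gives an upper bound.

## 5. Conclusion

We studied when the line-by-line conversion of a lossless grid to unsaturated NI control becomes globally stable and remains so. One further conversion can destroy global stability. Under Assumptions 1 and 2, the rest of the transition is safe when the two-area ratio is below $1/C(\gamma)$, and it is unsafe when the ratio exceeds $\rho_*$. Both thresholds are sharp and independent of the size of the grid, whereas sector-based tests can lose a logarithmic factor.

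Two questions remain open. The first is whether $\rho$ can be approximated within a constant factor in polynomial time. The second is how the necessary condition changes when later conversions must use gains above a prescribed level, since Theorem 3 relies on small gains.
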